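\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{latexsym}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{myexample}{Example}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}}
\begin{document}

\title{A Simple Proof of the Hardness of Borda Manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the known theorem that manipulating the Borda
rule is NP-complete for two manipulators with unweighted votes. The
original proofs rest on the hardness of writing a vector as the sum of
two permutations, which they import from scheduling theory. We reduce
directly from 3-Partition. The idea is to let the residue classes of the
Borda scores modulo $q$ act as $q$ bins. One direction of the reduction
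is then a cyclic shift, and the other is a sum over a residue class. The
same argument reproves the hardness of the permutation problem. With one
further lemma, it also gives the known refinement to elections with three
non-manipulators.
\end{abstract}

\section{Introduction}

Voters can sometimes improve the outcome of an election by casting
insincere votes. \citet{btt} suggested that a voting rule might resist
this if useful insincere votes are hard to compute. They also showed that
the Borda rule offers no such resistance to a lone manipulator. The case
of an unweighted coalition stayed open until \citet{dknw} and,
independently, \citet{bnw} proved it NP-complete for two manipulators.
The latter proof needs only three other voters.

Both proofs reduce from Permutation Sum, which asks whether a given
vector is the sum of two permutations. A Borda vote is a permutation of
the scores, so this is nearly the manipulation problem itself. The
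difficult step is to show that Permutation Sum is hard. For this, both
proofs cite a sixteen-page paper on two-machine flow shops by
\citet{yhl}, which gives a reduction from 3-Partition. Recent work still
refers to that reduction \citep{kmpt}.

We replace this whole chain by one reduction from 3-Partition, which
takes about a page. To pack items into $q$ bins, we make the two scores
of every serious rival add up to $-1$ modulo $q$. The two manipulators
must then divide the rivals into residue classes in the same way, and
each class turns out to be a full bin. The only result that we assume is
the textbook hardness of 3-Partition.

Several ingredients are borrowed. Starting from 3-Partition and padding
with zeros are due to \citet{yhl}. As we recall their proof, it also
scales the items and represents each bin by a chain of jobs, and we claim
neither idea. Their instances contain a second kind of padding, many
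copies of a large number \citep[see][Section 3.1]{kmpt}. Our contribution
is the observation that residue classes alone keep the bins apart, so
that this padding and the analysis of schedules can both be dropped. We
have not seen this argument elsewhere. Setting scores with nearly
opposite pairs of votes goes back to \citet{mcgarvey}. We use the pair
from \citet{dknw}, who credit \citet{xcp}. The counting step that forces
every gap to be filled exactly also appears in \citet{dknw}.

\section{Background}

In a Borda election with $m$ candidates, a vote is a ranking that awards
the scores $m-1,\ldots,1,0$ from top to bottom, and the largest total
wins. In {\em unweighted coalition manipulation}, we are given the votes
of the non-manipulators and a candidate $d$. We ask whether the
manipulators can add one vote each so that $d$ wins. Following
\citet{dknw}, ties go to $d$. Throughout, there are two manipulators.

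Let $s(c)$ be the total that candidate $c$ gets from the
non-manipulators. The {\em gap} of a rival $c \neq d$ is
\[ g(c) = s(d) + 2(m-1) - s(c). \]
If $d$ wins, then every rival $c$ has received at most $g(c)$ from the
manipulators. The converse holds when both manipulators rank $d$ first.
We write $\overline{R}$ for the reverse of a list $R$.

The following problem is NP-complete even when its numbers are written in
unary \citep[problem SP15]{gj}.

\begin{definition}[3-Partition]
We are given positive integers $q$, $B$ and $a_1,\ldots,a_{3q}$ with
$B/4<a_i<B/2$ and $\sum_i a_i = qB$. Can the items $1,\ldots,3q$ be split
into $q$ bins so that the sizes $a_i$ in each bin add up to $B$?
\end{definition}

\section{Complexity of manipulation}

\begin{theorem}[\citealp{dknw,bnw}]
\label{t:main}
It is NP-complete to decide whether two manipulators can make a given
candidate win an unweighted Borda election.
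\end{theorem}
\myproof
The two votes are a certificate, so the problem is in NP. For hardness,
take a unary instance of 3-Partition and let $N=qB$. Add {\em fillers}
$i=3q+1,\ldots,N$ of size $a_i=0$, so that we have $N$ sizes with sum
$N$. Define the targets
\[ t_i = N-1+q(1-a_i) \qquad (1 \leq i \leq N). \]
Then $\sum_i t_i = N(N-1)$. Since $0 \leq a_i \leq B$, we also have
$0 \leq t_i < 2N$.

The candidates are $1,\ldots,N$, the preferred candidate $d$, and a dummy
$z$. For each $i$, the non-manipulators cast $2N+2-t_i$ copies of the
pair of votes
\[ i > z > R \qquad \mbox{and} \qquad \overline{R} > i > z, \]
where $R$ lists the other $N$ candidates. Such a pair gives $N+2$ to $i$,
$N$ to $z$, and $N+1$ to everyone else. Thus $s(i)=s(d)+2N+2-t_i$ and
$s(z) \leq s(d)$. In other words, $g(i)=t_i$ and $g(z) \geq 2N+2$. There
are $O(N^2)$ votes, so the construction takes polynomial time. We show
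that the items can be packed iff $d$ can be made to win.

\medskip
($\Rightarrow$)
Number the bins of a packing from $0$ to $q-1$. For bin $r$, cut the $B$
scores
\[ r,\ r+q,\ \ldots,\ r+(B-1)q \]
into runs of successive terms, one run of length $a_i$ for each item $i$
in the bin. Over all bins, the runs partition $\{0,\ldots,N-1\}$. Give
each item $i$ its own $a_i-1$ fillers, which uses up exactly the $N-3q$
fillers. If the run of $i$ starts at $x$, hand it out twice, the second
time shifted cyclically:
\[
\begin{array}{c|c|cccc}
 & \mbox{item } i & \multicolumn{4}{c}{\mbox{its fillers}} \\ \hline
\sigma & x          & x+q & x+2q & \cdots & x+(a_i-1)q \\
\tau   & x+(a_i-1)q & x   & x+q  & \cdots & x+(a_i-2)q
\end{array}
\]
This defines two bijections $\sigma,\tau$ from $\{1,\ldots,N\}$ to
$\{0,\ldots,N-1\}$. For items and fillers alike,
\begin{equation}
\label{e:key}
\sigma(i)-\tau(i) = q(1-a_i) \qquad (1 \leq i \leq N).
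\end{equation}
Both manipulators rank $d$ first and $z$ second. One gives candidate $i$
the score $\sigma(i)$, and the other gives $N-1-\tau(i)$. Then $i$
receives $t_i=g(i)$ and $z$ receives $2N<g(z)$, so $d$ wins.

\medskip
($\Leftarrow$)
Let $\sigma(i)$ and $\pi(i)$ be the scores given to candidate $i$ in a
successful manipulation, so that $\sigma(i)+\pi(i) \leq t_i$. The $N$
values of $\sigma$ are distinct non-negative integers. Their sum is
therefore at least $N(N-1)/2$, with equality only if they are
$0,\ldots,N-1$. The same holds for $\pi$. Since $\sum_i t_i=N(N-1)$, all
these inequalities are equalities. Hence $\sigma$ and $\tau=N-1-\pi$ are
bijections onto $\{0,\ldots,N-1\}$ that satisfy (\ref{e:key}).

In particular, $\sigma(i) \equiv \tau(i) \pmod q$. Let $I_r$ be the set
of those $i$ for which this common residue is $r$. Both $\sigma$ and
$\tau$ map $I_r$ onto the same $B$ numbers $r,r+q,\ldots,r+(B-1)q$.
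Summing (\ref{e:key}) over $I_r$ gives
\[ 0 = q\Bigl(B-\sum_{i \in I_r} a_i\Bigr). \]
So each of $I_0,\ldots,I_{q-1}$ has total size $B$, and deleting the
fillers leaves a packing.
\myqed

\medskip
The tie-breaking rule is not important. If $d$ must win outright, we cast
one copy fewer of each pair. Candidate $i$ can then again receive at most
$t_i$, and $z$ still finishes below $d$. Nor does the proof need three
items per bin, which allows a small illustration.

\begin{myexample}
Take $q=2$ bins of size $B=3$, and items of sizes $3,2,1$. With three
fillers, the gaps are $\langle 1,3,5,7,7,7\rangle$. The first item takes
the even run $(0,2,4)$, and the other two take the odd runs $(1,3)$ and
$(5)$. The manipulators award $\langle 0,1,5,2,4,3\rangle$ and
$\langle 1,2,0,5,3,4\rangle$, which fills every gap exactly. Items of
sizes $2,2,2$ give the gaps $\langle 3,3,3,7,7,7\rangle$. These have the
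same total, but there is no packing and hence no manipulation.
\end{myexample}

\section{Three non-manipulators}

Theorem~\ref{t:main} is now fully proved. To recover the stronger form
due to \citet{bnw}, we only need to set up the same gaps with fewer
votes. Like them, we pay for this with extra dummy candidates.

\begin{theorem}[\citealp{bnw}]
\label{t:three}
The problem in Theorem~\ref{t:main} remains NP-complete when there are
exactly three non-manipulators.
\end{theorem}
\myproof
Keep the targets $t_i$, and use the three votes of Lemma~\ref{l:three} in
the Appendix. Given a packing, the manipulators rank $d$ first and the
dummies next, in opposite orders. They give the remaining scores
$0,\ldots,N-1$ to candidates $1,\ldots,N$ as before. Each of these
receives exactly its gap, and by the lemma every dummy finishes below
$d$. The converse direction is unchanged, as it used only $g(i)=t_i$.
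\myqed

\section{Related problems}

The proof of Theorem~\ref{t:main} shows that a packing exists iff two
bijections onto $\{0,\ldots,N-1\}$ satisfy (\ref{e:key}). This gives two
other known results.

First, put $X_i=t_i+2$, so that $\sum_i X_i=N(N+1)$. Equation
(\ref{e:key}) says that $X$ is the sum of the two permutations $\sigma+1$
and $N-\tau$ of $1,\ldots,N$. Hence Permutation Sum is strongly
NP-complete. This is the result of \citet{yhl} on which the earlier
proofs depend.

Second, consider the permutation matrix with ones in the cells
$(\sigma(i),\tau(i))$. Equation (\ref{e:key}) prescribes how many ones
lie on each diagonal. It is therefore NP-complete to decide whether some
permutation matrix has given diagonal sums \citep{bdgv}. In this setting,
the second gap vector of Example~1 corresponds to Example~3.3 of
\citet{lly}, who rule it out with a linear inequality.

Our fillers all have the same gap, so the reduction says nothing about
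instances in which the gaps are distinct. \citet{kmpt} note a similar
limitation of the scheduling reduction.

\section{Conclusions}

We have derived the NP-completeness of unweighted Borda manipulation with
two manipulators directly from 3-Partition. When the gaps leave no slack
and are all congruent to $-1$ modulo $q$, the residue classes of the
scores behave like separate bins. This one observation replaces the
scheduling theorem behind the earlier proofs.

\section*{Appendix: Constructing three votes with target gaps}

This lemma is needed only for Theorem~\ref{t:three}.

\begin{lemma}
\label{l:three}
Let $t_1,\ldots,t_N$ be integers with $0 \leq t_i<2N$. In time polynomial
in $N$, we can construct three votes over $1,\ldots,N$, $d$ and some
dummies such that $g(i)=t_i$ for all $i$. Moreover, if two further votes
rank $d$ first and list the dummies in opposite orders, then every dummy
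finishes below $d$.
\end{lemma}
\myproof
Let $P=(2N+1)N$ and $h=P+2N+1$. Take three lists $U,V,W$ of $h$ dummies
each, so that $m-1=3h+N$. Number the positions in a vote from $0$ at the
top to $m-1$ at the bottom. A candidate in position $p$ scores $m-1-p$,
so a smaller sum of positions means a higher total. We fix these
positions:
\[
\begin{array}{c|ccc|c}
  & \mbox{vote 1} & \mbox{vote 2} & \mbox{vote 3} & \mbox{sum} \\ \hline
i & 2Ni+t_i & (2N+1)(N-i) & i & P+t_i \\
d & m-1     & m-1         & P & P+2(m-1)
\end{array}
\]
All the positions of candidates $1,\ldots,N$ lie in $\{0,\ldots,h-1\}$.
No two candidates collide, because $0 \leq t_i<2N$ and $N<P<h<m-1$. The
last column gives $s(i)-s(d)=2(m-1)-t_i$, that is, $g(i)=t_i$.

Fill the free positions of the three votes, from the top down, in the
respective orders
\[ U\,V\,W, \qquad V\,W\,U, \qquad
   \overline{W}\;\overline{U}\;\overline{V}. \]
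Fix a dummy and count the candidates above it. Its list comes first,
second and third once each, so the other lists contribute $3h$. Each of
the other $h-1$ members of its own list is above it in vote 1 or vote 3.
In the two further votes, each of the other $3h-1$ dummies is above it
once, and $d$ is above it twice. Its five positions thus add up to at
least
\[ 3h+(h-1)+(3h-1)+2 = 7h. \]
Those of $d$ add up to $P+2(3h+N)=7h-1$.
\myqed

\begin{thebibliography}{}

\bibitem[Bartholdi et~al.(1989)]{btt}
Bartholdi, J.~J.; Tovey, C.~A.; and Trick, M.~A. 1989.
The computational difficulty of manipulating an election.
{\em Social Choice and Welfare} 6(3):227--241.

\bibitem[Betzler et~al.(2011)]{bnw}
Betzler, N.; Niedermeier, R.; and Woeginger, G.~J. 2011.
Unweighted coalitional manipulation under the Borda rule is NP-hard.
In {\em Proceedings of IJCAI 2011}.

\bibitem[Brunetti et~al.(2008)]{bdgv}
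Brunetti, S.; Del Lungo, A.; Gritzmann, P.; and de Vries, S. 2008.
On the reconstruction of binary and permutation matrices under (binary)
tomographic constraints.
{\em Theoretical Computer Science} 406:63--71.

\bibitem[Davies et~al.(2011)]{dknw}
Davies, J.; Katsirelos, G.; Narodytska, N.; and Walsh, T. 2011.
Complexity of and algorithms for Borda manipulation.
In {\em Proceedings of AAAI 2011}. arXiv:1105.5667.

\bibitem[Garey and Johnson(1979)]{gj}
Garey, M.~R., and Johnson, D.~S. 1979.
{\em Computers and Intractability: A Guide to the Theory of
NP-Completeness}. W.~H. Freeman.

\bibitem[Kanellopoulos et~al.(2026)]{kmpt}
Kanellopoulos, S.; Mitropoulos, G.; Pergaminelis, C.; and Tolias, T. 2026.
Hardness, tractability and density thresholds of finite pinwheel
scheduling variants. arXiv:2604.16030.

\bibitem[Li et~al.(2026)]{lly}
Li, B.; Liu, Y.; and Yao, Y. 2026.
Binary X-rays of doubly stochastic matrices. arXiv:2608.01442.

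\bibitem[McGarvey(1953)]{mcgarvey}
McGarvey, D.~C. 1953.
A theorem on the construction of voting paradoxes.
{\em Econometrica} 21(4):608--610.

\bibitem[Xia et~al.(2010)]{xcp}
Xia, L.; Conitzer, V.; and Procaccia, A.~D. 2010.
A scheduling approach to coalitional manipulation.
In {\em Proceedings of ACM EC 2010}.

\bibitem[Yu et~al.(2004)]{yhl}
Yu, W.; Hoogeveen, H.; and Lenstra, J.~K. 2004.
Minimizing makespan in a two-machine flow shop with delays and unit-time
operations is NP-hard.
{\em Journal of Scheduling} 7(5):333--348.

\end{thebibliography}

\end{document}
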